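# A FORWARD PROOF OF ε-OPTIMALITY FOR SEQUENTIAL PBVI IN ZS-POSGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential point-based value iteration ($\texttt{PBVI}_{\texttt{seq}}$) solves finite-horizon two-player zero-sum partially observable stochastic games (zs-POSGs) up to an exploitability proportional to the covering radius of its sample. The existing analysis first develops the recursion, continuity and geometry of the optimal value function. We prove the same bound, with the same constant, without introducing that function. We telescope the stored values along a play and move each term to the nearest sampled occupancy, where the backup determines its sign. Applying this identity to two plays gives the theorem. The proof also shows that only the distances from these two plays to the sample matter. A two-stage example shows that the covering radius must refer to the sample on which the stored envelopes were built.

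## 1 INTRODUCTION

Point-based value iteration (PBVI) makes dynamic programming practical under partial observability by performing backups at finitely many points (Pineau et al., 2003). Its classical guarantee compares the computed value function with the optimal one and charges each stage for the distance to the nearest sample. In zero-sum partially observable stochastic games (zs-POSGs), this comparison is harder to set up. The players act on different private histories, so even the Bellman recursion requires a minimax argument. Moreover, a stored value accounts for only some of the opponent's replies and may exceed what the associated policy secures.

Occupancy states provide the usual setting for such comparisons. They were developed for cooperative problems (Oliehoek, 2013; Dibangoye et al., 2016), where Peralez et al. (2025) later let the planner handle one agent at a time. In the zero-sum case, Wiggers et al. (2016) studied the structure of the value function, and Delage et al. (2023) obtained executable policies by storing strategies alongside value bounds. Escudie et al. (2025) then gave a PBVI algorithm with an exploitability bound.

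Recently, Anonymous (2026) split each backup into one sub-stage per player, obtaining $\texttt{PBVI}_{\texttt{seq}}$; a longer version is Escudie et al. (2026). The ε-optimality announced in their title is their Theorem 4.5, which we take as the main theorem. The proof in Anonymous (2026) works with the optimal value at intermediate occupancies and imports an error decomposition from Escudie et al. (2025, Theorem 7). The longer version is the closest work to ours. It splits exploitability at the computed initial value into a value error and a policy error, and iterates error recursions over the sub-stages.

We keep this split and obtain both errors from one forward identity, which involves only functions stored by the algorithm. The tools are established ones. Telescoping along a trajectory underlies the performance-difference lemma (Kakade & Langford, 2002), and Bellman residuals have long been used to bound losses in Markov games (Lagoudakis & Parr, 2002; Pérolat et al., 2017). The nearest-sample estimate is that of Pineau et al. (2003). What we add is that these tools make the theory of the optimal value function unnecessary for the guarantee.

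This paper makes three contributions. First, we give a short, self-contained proof of the exploitability bound, whose only duality argument is the minimax theorem for matrix games. Second, we replace the covering radius by distances along two plays and allow pruning. Third, we show that the bound fails if envelopes are built on less than the sample that defines the radius.

## 2 PRELIMINARIES

This section specifies the game, its sequential description and the algorithm. The constructions are those of Anonymous (2026), in lighter notation.

### 2.1 Simultaneous-Move zs-POSGs

A zs-POSG has finite sets of states $\mathcal S$, actions $\mathcal A_i$ and observations $\mathcal Z_i$, for $i\in\{1,2\}$. It starts from $b\in\Delta(\mathcal S)$, follows a kernel $p(s',z_1,z_2\mid s,a_1,a_2)$ and lasts $\ell$ stages. Player 2 pays $r(s,a_1,a_2)$ to player 1 at each stage, with discount $\gamma\in[0,1)$. Let $m\doteq\|r\|_\infty$.

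A decision rule of player $i$ at stage $t$ maps private histories $h_i\in(\mathcal A_i\times\mathcal Z_i)^t$ to $\Delta(\mathcal A_i)$. A policy $\pi_i$ contains one rule per stage. The return, the game value and the exploitability of $\pi_1$ are

$$v(\pi_1,\pi_2)\doteq\mathbb E\sum_{t<\ell}\gamma^t r(s_t,a_{1,t},a_{2,t}),\qquad v^*\doteq\max_{\pi_1}\min_{\pi_2}v(\pi_1,\pi_2),\qquad \varepsilon(\pi_1)\doteq v^*-\min_{\pi_2}v(\pi_1,\pi_2).$$

The return of a finite mixture of policies is the average of their returns. If a single policy is wanted, perfect recall provides one with the same return as the mixture against every $\pi_2$ (Kuhn, 1953).

We use the minimax theorem in the following form: a bilinear function $B$ on a product of two nonempty polytopes satisfies $\max_\lambda\min_d B(\lambda,d)=\min_d\max_\lambda B(\lambda,d)$. This is the theorem of von Neumann (1928) for the matrix of values at pairs of vertices.

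### 2.2 Sequential Occupancy States

Number the sub-stages $n=0,\dots,N$, where $N\doteq2\ell$, and write $t=\lfloor n/2\rfloor$. For $n<N$, player 1 selects its stage-$t$ rule when $n$ is even, and player 2 does so when $n$ is odd. An *occupancy* is a distribution over $(s,h_1,h_2)$ for even $n$, and over $(s,h_1,h_2,a_1)$ for odd $n$.

For even $n$, the transition and reward under a rule $d$ are

$$\tau_n(x,d)(s,h_1,h_2,a_1)\doteq x(s,h_1,h_2)\,d(a_1\mid h_1),\qquad\rho_n(x,d)\doteq0.$$

For odd $n$, they are

$$\begin{aligned}\tau_n(x,d)(s',h_1a_1z_1,h_2a_2z_2)&\doteq\sum_s x(s,h_1,h_2,a_1)\,d(a_2\mid h_2)\,p(s',z_1,z_2\mid s,a_1,a_2),\\ \rho_n(x,d)&\doteq\gamma^t\sum_{s,h_1,h_2,a_1,a_2}x(s,h_1,h_2,a_1)\,d(a_2\mid h_2)\,r(s,a_1,a_2).\end{aligned}$$

We have folded the discount into the rewards. This multiplies the stage-$t$ vectors of the original algorithm by $\gamma^t$, and all its maximisers and minimisers remain valid.

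Interleaving two policies gives rules $d_0,\dots,d_{N-1}$ and occupancies $x_0=b$, $x_{n+1}=\tau_n(x_n,d_n)$. We call this sequence a *play*, and call an occupancy *reachable* if it occurs in some play. By the chain rule, $x_n$ is the law of the corresponding variables in the original game. Hence

$$v(\pi_1,\pi_2)=\sum_{n<N}\rho_n(x_n,d_n).\tag{1}$$

All distances and Lipschitz constants refer to the $\ell_1$ norm. Define

$$L_n\doteq m\sum_{k=\lfloor n/2\rfloor}^{\ell-1}\gamma^k .$$

The difference $L_n-L_{n+1}$ is $0$ for even $n$ and $m\gamma^t$ for odd $n$, so $\rho_n(\cdot,d)$ is $(L_n-L_{n+1})$-Lipschitz. The map $\tau_n(\cdot,d)$ applies a stochastic matrix and is therefore $1$-Lipschitz.

### 2.3 Sequential PBVI

The *slice* $x^{h_2}$ is the unnormalised vector obtained by fixing $h_2$ in $x$. An *envelope* $\Gamma$ is a nonempty finite set of vectors indexed like a slice. At each sub-stage, the algorithm holds a nonempty finite sample $X_n$ of reachable occupancies and a finite cache $\mathcal G_n$ of envelopes, with $\mathcal G_N=\{\{0\}\}$. The stored values are

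$$\mathrm{Val}_\Gamma(x)\doteq\sum_{h_2}\min_{\alpha\in\Gamma}\langle x^{h_2},\alpha\rangle,\qquad V_n(x)\doteq\max_{\Gamma\in\mathcal G_n}\mathrm{Val}_\Gamma(x).$$

A backup at $x$ selects a *plan* $\sigma$ maximising a score $Q_\sigma(x)$. Each plan has a finite set $C_\sigma$ of *candidate* vectors.

**Even sub-stages.** A plan is a pair $\sigma=(d,\Gamma')$, consisting of a rule of player 1 and a *successor* $\Gamma'\in\mathcal G_{n+1}$. Its score, maximised by the programmes $\mathrm{LP}_1$, is $Q_\sigma(x)\doteq\mathrm{Val}_{\Gamma'}(\tau_n(x,d))$. Its candidates are the vectors $(s,h_1)\mapsto\sum_{a_1}d(a_1\mid h_1)\,\alpha(s,h_1,a_1)$, for $\alpha\in\Gamma'$.

**Odd sub-stages.** A plan is a distribution $\lambda\in\Delta(\mathcal G_{n+1})$ from which the successor is drawn. Define

$$\begin{aligned}r_{a_2}(s,h_1,a_1)&\doteq\gamma^t r(s,a_1,a_2),\\ (P_{a_2,z_2}\alpha)(s,h_1,a_1)&\doteq\sum_{s',z_1}p(s',z_1,z_2\mid s,a_1,a_2)\,\alpha(s',h_1a_1z_1),\\ M_x(\Gamma',h_2,a_2)&\doteq\langle x^{h_2},r_{a_2}\rangle+\sum_{z_2}\min_{\alpha\in\Gamma'}\langle x^{h_2},P_{a_2,z_2}\alpha\rangle.\end{aligned}$$

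The score, maximised by $\mathrm{LP}_2$, is $Q_\lambda(x)\doteq\sum_{h_2}\min_{a_2}\sum_{\Gamma'}\lambda(\Gamma')M_x(\Gamma',h_2,a_2)$. The candidates are

$$r_{a_2}+\sum_{\Gamma'}\lambda(\Gamma')\sum_{z_2}P_{a_2,z_2}\,\alpha_{\Gamma',z_2},\qquad a_2\in\mathcal A_2,\quad\alpha_{\Gamma',z_2}\in\Gamma'.\tag{2}$$

**Backward sweep.** To *build* an envelope from $\sigma$ on $X_n$, keep one candidate of least inner product with each slice of each point of $X_n$. For odd $n$, do this separately for every $a_2$. A sweep visits $n=N-1,\dots,0$. For each $x\in X_n$, it selects a plan of maximal score at $x$, builds its envelope $\Gamma$ on $X_n$, and adds $\Gamma$ to $\mathcal G_n$, labelled with its plan $\sigma(\Gamma)$. The samples may be expanded between sweeps in any way.

**Returned policy.** Choose $\Gamma_0\in\mathcal G_0$ with $\mathrm{Val}_{\Gamma_0}(b)=V_0(b)$. Before the game, player 1 privately draws $\Gamma_1,\dots,\Gamma_N$, each as the successor prescribed by the plan of the preceding envelope. At stage $t$, it uses the rule stored with $\Gamma_{2t}$. This defines a finite mixture of policies $\hat\pi_1$, as in the strategy bookkeeping of Delage et al. (2023).

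**Sample convention.** The sample in the guarantee is the one used by the last sweep, and all cached envelopes are understood to be built on it. Use of the whole sample is indicated by the `Update` call in Anonymous (2026, Algorithm 1) and is explicit in Escudie et al. (2026, Section 4.3). The convention holds automatically if the sample is fixed or the last sweep starts from empty nonterminal caches. Otherwise, the sweep must rebuild older envelopes from their plans, which requires no linear programme. The printed pseudocode does not display this step. Section 5 shows that the theorem is false without it and gives the bound that remains valid.

## 3 THE BACKUPS AT SAMPLED OCCUPANCIES

We need three properties of the stored values. The second and third concern a single backup at a sampled point.

**Lemma 3.1** (Proof in App. A)**.** *After a backward sweep, the following hold for all $n<N$, $\Gamma\in\mathcal G_n$ and $x\in X_n$.*

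*(a) The functions $\mathrm{Val}_\Gamma$ and $V_n$ are $L_n$-Lipschitz on all occupancies at sub-stage $n$.*

*(b) For every rule $d$ if $n$ is even, and for some rule $d$ if $n$ is odd,*
$$\rho_n(x,d)+V_{n+1}(\tau_n(x,d))\le V_n(x).$$

*(c) Let $\Gamma'$ be the possibly random successor of $\Gamma$. For the rule $d$ stored with $\Gamma$ if $n$ is even, and for every rule $d$ if $n$ is odd,*
$$\rho_n(x,d)+\mathbb E\,\mathrm{Val}_{\Gamma'}(\tau_n(x,d))\ge\mathrm{Val}_\Gamma(x).$$

Thus, from a sampled point, player 2 can hold the one-step outcome down to the stored value, while player 1 can secure the value of any envelope by following its plan. The next section adds these inequalities along a play.

## 4 THE FORWARD ARGUMENT

Section 4.1 expresses the return of a play through quantities evaluated at nearby points. Section 4.2 deduces the exploitability bound, and Section 4.3 compares the proofs.

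### 4.1 Telescoping Along a Play

A play need not visit any sampled occupancy. The following lemma measures the cost of evaluating each of its steps elsewhere.

**Lemma 4.1** (Proof in App. B.1)**.** *Let $f_n$ be an $L_n$-Lipschitz function of the occupancy at sub-stage $n$, with $f_N=0$. Given the play $(x_n,d_n)$ of $(\pi_1,\pi_2)$ and arbitrary occupancies $\hat x_n$ at the same sub-stages, define the residuals*
$$R_n\doteq\rho_n(\hat x_n,d_n)+f_{n+1}(\tau_n(\hat x_n,d_n))-f_n(\hat x_n).$$
*Then*
$$\Big|\,v(\pi_1,\pi_2)-f_0(b)-\sum_{n<N}R_n\Big|\le2\sum_{n<N}L_n\|x_n-\hat x_n\|_1 .$$

### 4.2 The Exploitability Bound

We take $\hat x_n$ to be a sampled point nearest to $x_n$. With $f_n=V_n$, player 2 can make every residual nonpositive, so $v^*$ is not much larger than $V_0(b)$. With $f_n=\mathrm{Val}_{\Gamma_n}$, the returned policy makes every residual nonnegative in expectation, so it secures nearly $V_0(b)$. This yields Theorem 4.5 of Anonymous (2026).

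**Theorem 4.2** (Proof in App. B.2)**.** *Suppose that, for each $n<N$, every reachable occupancy at sub-stage $n$ lies within distance $\delta$ of $X_n$. The policy returned by unpruned $\texttt{PBVI}_{\texttt{seq}}$ satisfies*
$$\varepsilon(\hat\pi_1)\le8m\delta\sum_{k=0}^{\ell-1}(k+1)\gamma^k=\frac{8m\delta}{(1-\gamma)^2}\Big[1-(\ell+1)\gamma^\ell+\ell\gamma^{\ell+1}\Big].$$

### 4.3 Comparison with the Existing Proof

The complete proof consists of Appendices A and B. It defines neither an optimal value nor a best-response value at any occupancy other than $b$, so no recursion or regularity has to be established for them. Table 1 lists what this removes.

Table 1: Ingredients leading to the exploitability bound.

| Ingredient | Anonymous (2026) | This paper |
|---|---|---|
| Attainment and Lipschitz continuity of intermediate optimal values | Lemma A.2 | Not needed |
| Bellman recursion, via minimax in every continuation game | Proposition 3.3 | Not needed |
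| Maximum-of-concave form of the optimal value | Theorem 4.1 | Not needed |
| Properties of the programmes and updates | Lemmas 4.2–4.3, Propositions D.1–D.2 | Lemma 3.1 |
| Accumulation of the two errors | Appendix E, with Escudie et al. (2025, Theorem 7) | Lemma 4.1, used twice |

## 5 THE ROLE OF THE SAMPLE

The proof consults the sample along only two plays. This gives a sharper statement, which does not need the sample convention.

Regard envelopes as immutable, so that rebuilding creates a new one, and let $X_\Gamma$ be the sample on which $\Gamma$ was built. Allow the last sweep to prune each cache immediately after computing it, provided that $V_n$ decreases by at most $\gamma^t\eta$ on $X_n$. Pruned envelopes remain available as successors in existing plans. Without pruning, $\eta=0$.

**Corollary 5.1** (Proof in App. C.1)**.** *Let $(x_n)$ be the occupancies generated by an optimal policy of player 1 against the reply constructed in App. B.2. Let $(y_n)$ be the random occupancies generated by $\Gamma_0,\dots,\Gamma_N$ against a best response to $\hat\pi_1$. Then*
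$$\varepsilon(\hat\pi_1)\le2\sum_{n<N}L_n\Big[\mathrm{dist}(x_n,X_n)+\mathbb E\,\mathrm{dist}(y_n,X_{\Gamma_n})\Big]+2\eta\,\frac{1-\gamma^\ell}{1-\gamma}.$$

When both distances are at most $\delta$, this gives the expression obtained for pruning by Escudie et al. (2026, Corollary J.4). The restriction to relevant plays parallels the use of optimally reachable beliefs in POMDPs (Hsu et al., 2007). The second distance, however, must refer to the sample on which each envelope was built.

**Proposition 5.2** (Proof in App. C.2)**.** *For every $\gamma\in(0,1)$, there is a zs-POSG with $\ell=2$ and $m=1$ on which each of the following variants has runs with arbitrarily small final covering radius and exploitability $\gamma$:*

*(i) envelopes built on earlier samples are retained without rebuilding;*

*(ii) each envelope is built only on the occupancy at which its plan was selected.*

Neither part of the sample convention can therefore be dropped from Theorem 4.2.

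## 6 CONCLUSION

The exploitability bound for $\texttt{PBVI}_{\texttt{seq}}$ follows from two one-step inequalities at sampled occupancies and one telescoping sum. The argument recovers the original constant without the theory of the optimal value function. It also identifies the two plays along which approximation matters and extends directly to pruning.

**Limitations.** We do not improve the worst-case constant. The plays in Corollary 5.1 depend on the output of the algorithm, so the corollary does not prescribe a sample in advance. Proposition 5.2 concerns the stated variants and makes no claim about any implementation. The complexity and lossless-reduction theorems of Anonymous (2026) are neither used nor reproved. Our comparison with Escudie et al. (2026) rests on its main text and the proof of its Corollary J.4.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been independently or mechanically verified.

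# Appendix — Detailed Proofs

## A One-Step Properties — Proof of Lemma 3.1

**Step 1 — Size of the stored vectors.** Each coordinate of a candidate is an average of coordinates of vectors stored at $n+1$, plus a reward of modulus at most $L_n-L_{n+1}$. Starting from $\mathcal G_N=\{\{0\}\}$, every vector stored at $n$ therefore has sup norm at most $L_n$. Hence $\min_{\alpha\in\Gamma}\langle x^{h_2},\alpha\rangle$ is $L_n$-Lipschitz in the slice. Summing over slices and maximising over envelopes gives (a).

**Step 2 — Exactness on the sample.** Every plan satisfies $\mathrm{Val}_{C_\sigma}=Q_\sigma$. For even $n$, this holds because the inner product of $x^{h_2}$ with the candidate obtained from $\alpha$ is $\langle\tau_n(x,d)^{h_2},\alpha\rangle$. For odd $n$, the vectors $\alpha_{\Gamma',z_2}$ in (2) are chosen independently and have nonnegative weights. The least inner product for a given $a_2$ is thus $\sum_{\Gamma'}\lambda(\Gamma')M_x(\Gamma',h_2,a_2)$, as required.

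An envelope consists of candidates and contains a minimising candidate for every sampled slice. Moreover, the sweep stores a plan of maximal score at every sampled point. For $x\in X_n$ and $\Gamma\in\mathcal G_n$, we obtain

$$\mathrm{Val}_\Gamma(x)=Q_{\sigma(\Gamma)}(x),\qquad V_n(x)\ge\max_\sigma Q_\sigma(x).\tag{3}$$

For even $n$, these two relations are (c) and (b), respectively.

**Step 3 — Odd sub-stages.** By the definition of $\tau_n$,
$$\langle\tau_n(x,d)^{h_2a_2z_2},\alpha\rangle=d(a_2\mid h_2)\,\langle x^{h_2},P_{a_2,z_2}\alpha\rangle.$$
The nonnegative factor $d(a_2\mid h_2)$ can be taken outside the minimum over $\alpha$. Consequently,

$$\begin{aligned}B(\lambda,d)&\doteq\rho_n(x,d)+\sum_{\Gamma'}\lambda(\Gamma')\,\mathrm{Val}_{\Gamma'}(\tau_n(x,d))\\&=\sum_{\Gamma',h_2,a_2}\lambda(\Gamma')\,d(a_2\mid h_2)\,M_x(\Gamma',h_2,a_2).\end{aligned}$$

Thus $B$ is bilinear and $Q_\lambda(x)=\min_dB(\lambda,d)$. The first relation in (3) now gives (c). The second relation and the minimax theorem give

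$$V_n(x)\ge\max_\lambda\min_dB(\lambda,d)=\min_d\max_\lambda B(\lambda,d)=\min_d\big[\rho_n(x,d)+V_{n+1}(\tau_n(x,d))\big],$$

which is (b). □

## B The Forward Argument — Proofs of Lemma 4.1 and Theorem 4.2

### B.1 Proof of Lemma 4.1

Let $g_n(x)\doteq\rho_n(x,d_n)+f_{n+1}(\tau_n(x,d_n))-f_n(x)$, so that $R_n=g_n(\hat x_n)$. By (1), the sum $\sum_{n<N}g_n(x_n)$ telescopes to $v(\pi_1,\pi_2)-f_0(b)$. Each $g_n$ is Lipschitz with constant $(L_n-L_{n+1})+L_{n+1}+L_n=2L_n$. Replacing $x_n$ by $\hat x_n$ in each term proves the claim. □

### B.2 Proof of Theorem 4.2

For each reachable $x$ at sub-stage $n$, fix a nearest point $\hat x\in X_n$. With these points, the right-hand side of Lemma 4.1 is at most $e\doteq2\delta\sum_{n<N}L_n$ for every play.

**Step 1 — No policy secures more than $V_0(b)+e$.** Fix $\pi_1$ and construct a play forwards. At even $n$, use the rule of $\pi_1$. At odd $n$, use a rule supplied by Lemma 3.1(b) at $\hat x_n$. Since $x_n$ is determined by the preceding rules, this construction takes place before the game and defines an ordinary policy $\pi_2$.

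Apply Lemma 4.1 with $f_n=V_n$, as Lemma 3.1(a) permits. Every residual is nonpositive by Lemma 3.1(b), so $v(\pi_1,\pi_2)\le V_0(b)+e$. As $\pi_1$ was arbitrary,

$$v^*\le V_0(b)+e.\tag{4}$$

**Step 2 — The returned policy secures $V_0(b)-e$.** Fix $\pi_2$. Each draw of $\Gamma_0,\dots,\Gamma_N$ determines a play, to which we apply Lemma 4.1 with $f_n=\mathrm{Val}_{\Gamma_n}$. Here $f_0(b)=V_0(b)$.

Given $\Gamma_0,\dots,\Gamma_n$, both $\hat x_n$ and $d_n$ are fixed, and $\Gamma_{n+1}$ follows the plan of $\Gamma_n$. Lemma 3.1(c) therefore gives $\mathbb E[R_n\mid\Gamma_0,\dots,\Gamma_n]\ge0$. Averaging over the draws yields

$$v(\hat\pi_1,\pi_2)\ge V_0(b)-e.\tag{5}$$

**Step 3 — The constant.** By (4) and (5),

$$\varepsilon(\hat\pi_1)\le2e=4\delta\sum_{n<N}L_n=8m\delta\sum_{k=0}^{\ell-1}(k+1)\gamma^k,$$

because $m\gamma^k$ occurs in exactly $2(k+1)$ of the constants $L_n$. Multiplying the last sum by $(1-\gamma)^2$ gives $1-(\ell+1)\gamma^\ell+\ell\gamma^{\ell+1}$. □

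## C The Role of the Sample — Proofs of Corollary 5.1 and Proposition 5.2

### C.1 Proof of Corollary 5.1

Step 1 of Appendix A applies to every envelope ever built. The first relation in (3), and hence Lemma 3.1(c), holds for $x\in X_\Gamma$. The second relation, and hence Lemma 3.1(b), holds on $X_n$ up to an additive $\gamma^t\eta$.

Run Step 1 of Appendix B.2 for an optimal $\pi_1$. Its residuals sum to at most $2\eta\sum_{t<\ell}\gamma^t$. Run Step 2 for a best response to $\hat\pi_1$, taking the nearest point in $X_{\Gamma_n}$. This point is still determined by $\Gamma_0,\dots,\Gamma_n$, so the expected residuals remain nonnegative. Keeping the actual distances in both applications of Lemma 4.1 and combining the two estimates proves the claim. □

### C.2 Proof of Proposition 5.2

**Step 1 — The game.** Take $\mathcal S=\{0,1,-1\}$, $\mathcal A_1=\mathcal A_2=\{1,-1\}$ and a single observation for each player. The initial state is $0$, the next state is $a_1$, and $r(s,a_1,a_2)=sa_2$. Let $\mu$ be the mean of player 1's first action. The return is $\gamma\mu$ times the mean of player 2's second action. Hence $v^*=0$ and the exploitability is $\gamma|\mu|$.

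**Step 2 — A misleading envelope.** Every vector stored at sub-stages 3 and 2 is $\gamma s$ or $-\gamma s$. At sub-stages 1 and 0, only the coordinates with $s=0$ carry mass, and we restrict attention to them. Every vector at sub-stage 1 is then $c\gamma a_1$ with $|c|\le1$. A root envelope whose rule has mean $\mu$ consequently has value at most $\gamma|\mu|$.

Suppose that $\mathcal G_1$ contains $\{-\gamma a_1\}$. The root backup can score $\gamma$ by choosing $\mu=-1$, so $V_0(b)\ge\gamma$. The returned rule must then have $|\mu|=1$, and the exploitability is $\gamma$.

**Step 3 — Both variants store it.** Let $x$ be an occupancy at sub-stage 2 generated with $\mu>0$ and a fully mixed rule of player 2. Both slices of $x$ have positive inner product with $\gamma s$. The envelope built on $x$ alone is therefore $\{-\gamma s\}$.

For (i), let the first sample be a single play through $x$. The first sweep stores only $\{-\gamma s\}$ at sub-stage 2, and hence stores $\{-\gamma a_1\}$ at sub-stage 1. This envelope remains in all later caches.

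For (ii), let $X_2$ contain $x$ and let $X_1$ contain a point with $\mu<0$. At the latter point, the successor $\{-\gamma s\}$ contributes $\gamma|\mu|$, whereas any successor containing $\gamma s$ contributes $-\gamma|\mu|$. The backup puts all its weight on successors of the first kind and again stores $\{-\gamma a_1\}$.

In both cases, expanding the samples with increasingly fine grids of rules makes the covering radius tend to zero and leaves the argument unchanged. □
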